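# Maximal Range of Zero-Lag Gamma-Band Correlations in a Linear Cortex with Finitely Many Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

The greatest possible range of zero-lag gamma correlations is determined for a linear, time-invariant cortex that has conduction speed at most $v$ and is driven by $J$ independent localized noise sources. A fixed reference site is correlated with sites at increasing, closely spaced distances. The impulse responses at the reference site, and the envelopes of the correlograms about zero lag, are assumed to decay with time constant at most $\tau_c$. For $J=1$, such central peaks cannot persist to all distances. For $J\ge2$, the asymptotic decay length of the peak correlation coefficient is at most $(1-1/J)v\tau_c$. If the responses at all sites obey the same decay bound, the decay length of the unnormalized correlation is at most half this value. Both limits are attained, with exactly even correlograms, by an explicit patchy propagator with signed weights and distributed delays.

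## 1. Introduction

Cells of similar orientation preference (OP) in the primary visual cortex (V1) are linked by patchy lateral connections. When stimulated together, they oscillate in the gamma band (30–70 Hz), and their cross-correlograms often peak at zero lag despite the conduction time between them (Gray et al., 1989; Engel et al., 1990). Such correlograms are usually summarized by the lag of the peak, the decay time of the envelope, and the distance over which the peak survives.

Robinson (2006, 2007) obtained central peaks from linear neural field theory with patchy propagators. Liu, Sanz-Leon, and Robinson (2018) extended this approach to a two-dimensional OP map driven by one or two independent point sources. They found envelope decay times near 20 ms and a range near 7 mm, and proposed more realistic maps as the next step. This raises the question of how far any change of map, connectivity, or local circuitry could extend the range.

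Other work has identified mechanisms for zero-lag synchrony, including spike doublets (Traub et al., 1996) and relay motifs (Vicente et al., 2008; Gollo et al., 2014), but does not bound its range. The only general bound we know for the linear problem is the elementary one: the source noise must still be remembered at the near site when it reaches the far one. This limits the correlation length to $v\tau_c$, regardless of the number of sources.

Here we show that the exact limit is $(1-1/J)v\tau_c$. It applies to the asymptotic decay of correlations between a fixed site and a closely spaced sequence of receding sites, when $\tau_c$ bounds both the response time at the fixed site and the envelope time of the correlograms. One source cannot sustain a central peak at all distances. Two sources can, and their greatest range is exactly half the elementary bound.

The closest mathematical precedent is the theorem of Parfënov (1986) and Prokhorov (1993), by which the exponent in Walsh's bound for rational approximation doubles along a subsequence of degrees; see Baratchart et al. (2024). Our factor of two at $J=2$ is analogous. Our bound adapts the duality between the two types of Hermite–Padé approximation, and our example is a vector continued fraction (Mahler, 1968; Nikishin and Sorokin, 1991). That two channels permit causal cancellations which one does not is familiar in acoustics (Miyoshi and Kaneda, 1988). None of these results is assumed in the proofs.

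The model is specified in Sec. 2, and the results are stated in Sec. 3. Section 4 constructs the optimal propagator and Sec. 5 proves the limits. Numerical values are given in Sec. 6, followed by a summary in Sec. 7.

## 2. Theory

### 2.1 Linear Response to Localized Sources

Independent unit white noises $\xi_1,\dots,\xi_J$ enter the cortex at points $\mathbf s_1,\dots,\mathbf s_J$. Activity is measured at a reference site $\mathbf m_0$ and at sites $\mathbf m_1,\mathbf m_2,\dots$, with

$$
\Phi(\mathbf m_n,t)=\sum_{j=1}^J\int h_{nj}(t')\,\xi_j(t-t')\,dt' . \tag{1}
$$

The impulse responses $h_{nj}$ are real and square integrable, and we write $b_j=h_{0j}$. Any causal filter that colors the input is included in them. The variance at $\mathbf m_n$ is $H_n^2=\sum_j\int h_{nj}^2\,dt$.

Let $d_n$ be the distance from $\mathbf m_n$ to the nearest source, and let $D_n=d_n/v$. We assume throughout that the sites are closely spaced, meaning that $d_n$ increases to infinity and $d_{n+1}/d_n\to1$. Sites of equal OP in successive hypercolumns have this property.

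### 2.2 Conduction Speed and Damping

The dynamics are restricted by two conditions.

**(A1)** $h_{nj}(t)=0$ for $t<D_n$, for all $n\ge0$ and all $j$.

**(A2)** $|b_j(t)|\le Me^{-t/\tau_c}$ for some $M$ and all $j$.

For unnormalized correlations we use the stronger condition

**(A2′)** $|h_{nj}(t)|\le Me^{-t/\tau_c}$ for some $M$, all $n\ge0$, and all $j$.

No periodicity or reciprocity is required, and the number of neural populations is arbitrary.

## 3. Correlation Functions

Write $\check f(t)=f(-t)$ and $\hat f(z)=\int f(t)e^{izt}dt$. The correlogram and cross spectrum are

$$
C_n(\tau)=\langle\Phi(\mathbf m_n,t+\tau)\Phi(\mathbf m_0,t)\rangle=\sum_j(h_{nj}*\check b_j)(\tau),\qquad S_n=\hat C_n . \tag{2}
$$

For $J=2$, this is the form used by Liu et al. (2018). Let $B$ be the gamma band, or any other compact interval of frequencies, and put $A_n=\max_{\omega\in B}|S_n(\omega)|$. We say that the correlograms have *central peaks* if

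**(A3)** $A_n>0$ and $|C_n(\tau)|\le K_n\,(A_n/\tau_c)\,e^{-|\tau|/\tau_c}$ for $n\ge1$, where $K_n\ge2$ and $\log K_n=o(d_n)$.

This condition does not require evenness. For example, it holds if $C_n$ is a nonzero multiple of $e^{-|\tau-\tau_n|/\tau_c}\cos[\omega_n(\tau-\tau_n)]$, with $\omega_n\in B$ and any lag $\tau_n=o(d_n)$.

The peak correlation coefficient is $R_n=\max_\tau|C_n(\tau)|/(H_0H_n)$. We define two correlation lengths by

$$
\frac1{\ell_R}=\limsup_{n\to\infty}\frac{-\log R_n}{d_n},\qquad
\frac1{\ell_C}=\limsup_{n\to\infty}\frac{-\log\max_\tau|C_n(\tau)|}{d_n}. \tag{3}
$$

Thus $\ell_R$ is the supremum of the lengths $\ell$ for which $R_n\ge \mathrm{const}\cdot e^{-d_n/\ell}$ at every site.

**Theorem 1.** *If $J=1$, conditions (A1)–(A3) cannot all hold. If $J\ge2$ and they hold, then*

$$
\ell_R\le\Big(1-\frac1J\Big)v\tau_c . \tag{4}
$$

*If (A2′) also holds, then*

$$
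\ell_C\le\frac12\Big(1-\frac1J\Big)v\tau_c . \tag{5}
$$

**Theorem 2.** *Let $J\ge2$ and $0<\vartheta\le1/4$, and let the sources and sites be as in Sec. 2. Let $g\ne0$ be real, with $g(t)=0$ for $t<0$ and $|g(t)|\le e^{-t/\tau_c}$. There are responses satisfying (A1), (A2′), and (A3), with bounded $K_n$, for which Eqs (4) and (5) are both equalities. Every $C_n$ with $n\ge1$ is even and has its unique global maximum at $\tau=0$. Moreover, a positive multiple of $C_n$ differs from $g*\check g$ by at most $2\vartheta\tau_ce^{-|\tau|/\tau_c}$.*

Choosing $g(t)=e^{-t/\tau_c}\sin\omega_0t$ for $t\ge0$, with $\omega_0\in B$, gives nearly the same damped gamma oscillation at every distance.

In the proofs we choose time units so that $\tau_c=1$. For comparison, the Cauchy–Schwarz inequality in Eq. (2) gives $|C_n(0)|\le M\sqrt{J/2}\,H_ne^{-D_n}$, which is the elementary bound of Sec. 1.

## 4. Optimal Patchy Propagation

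This section proves Theorem 2. The idea is to subtract two responses whose correlograms have the same leading peak. This exposes a weaker peak at negative lag, which a further delay returns to zero lag. That delay is then available for conduction.

### 4.1 Recurrence for the Delays

Let $\delta_t$ denote a unit mass at $t$, and let $\|\cdot\|$ denote the total variation of a measure. For $k\ge1$, set $t_k=k^2$ and $a_k=\vartheta/[k(k+1)]$. Since $\sum_k a_k=\vartheta$, the equations

$$
X_k=\delta_0+\sum_{i\ge k}a_i\,\delta_{t_i-t_{i+J}}*X_{i+J}
$$

define a contraction on bounded sequences of finite real measures on $(-\infty,0]$. The solution satisfies

$$
\|X_k-\delta_0\|\le\frac{\vartheta}{1-\vartheta}\le\frac13,\qquad
X_{k+J}=a_k^{-1}\,\delta_{t_{k+J}-t_k}*(X_k-X_{k+1}). \tag{6}
$$

Define measures $\beta_j$ on $[0,\infty)$ by $\check\beta_j=\delta_{-t_j}*X_j$, for $1\le j\le J$. For $k\le J$, put $\mu_{kk}=\delta_{t_k}$ and $\mu_{kj}=0$ for $j\ne k$. Continue by

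$$
\mu_{k+J,j}=a_k^{-1}\,\delta_{t_{k+J}-t_k}*(\mu_{kj}-\mu_{k+1,j}). \tag{7}
$$

This determines each measure from earlier ones because $J\ge2$. Equations (6) and (7) give, by induction,

$$
\sum_j\mu_{kj}*\check\beta_j=X_k . \tag{8}
$$

We also have

$$
\operatorname{supp}\mu_{kj}\subset\Big[t_k,\ \frac{J}{J-1}\,t_k\Big]. \tag{9}
$$

This is clear for $k\le J$. In the inductive step, the support of $\mu_{k+J,j}$ begins no earlier than $t_{k+J}$ and ends no later than

$$
t_{k+J}+(t_{k+1}-t_k)+\frac{t_{k+1}}{J-1}.
$$

Convexity of $k\mapsto t_k$ gives $(J-1)(t_{k+1}-t_k)\le t_{k+J}-t_{k+1}$, which completes the step.

Finally, let $V_k=1+\sum_j\|\mu_{kj}\|$. Each use of Eq. (7) multiplies the largest total variation so far by at most $2/a_k$. Hence $\log V_k=O(k\log k)=o(t_k)$.

### 4.2 Resulting Correlations

For $n\ge1$, let $k$ be the least index with $t_k\ge D_n$, so that $t_k/D_n\to1$. Put $Y_k=e^tX_k$ and

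$$
b_j=g*(e^{-t}\beta_j),\qquad h_{nj}=c_k\,g*\check Y_k*(e^t\mu_{kj}),\qquad c_k=V_k^{-1}e^{-2Jt_k/(J-1)} .
$$

Multiplication by an exponential distributes over convolution. Equations (6) and (9) therefore give $e^t|b_j(t)|\le4/3$ and

$$
e^t|h_{nj}(t)|\le c_k\|X_k\|\,\|e^{2t}\mu_{kj}\|\le4/3 .
$$

Also, $h_{nj}$ vanishes before $t_k$. Now delay all responses, including the $b_j$, by a common time $\Delta\ge D_0$. This changes no correlation, and gives (A1) and (A2′) with $M=4e^\Delta/3$.

Writing $G=g*\check g$, Eq. (8) yields

$$
C_n=c_k\,G*\check Y_k*Y_k,\qquad S_n(\omega)=c_k|\hat g(\omega)|^2|\hat Y_k(\omega)|^2 . \tag{10}
$$

The spectrum is even, nonnegative, integrable, and nonzero. Thus $C_n$ is even, with its unique maximum at zero lag.

We have $|G(\tau)|\le e^{-|\tau|}/2$, while Eq. (6) gives

$$
\|e^{|t|}(\check Y_k*Y_k-\delta_0)\|\le(1-\vartheta)^{-2}-1\le4\vartheta .
$$

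Hence $|C_n/c_k-G|\le2\vartheta e^{-|\tau|}$. Since $|\hat Y_k(\omega)|\ge2/3$, we also have $A_n\ge\frac49c_k\max_B|\hat g|^2$. This maximum is positive because $\hat g$ is analytic and nonzero. Thus (A3) holds with bounded $K_n$.

Equations (9) and (10) give $C_n(0)\ge\frac49c_kG(0)$ and $H_n\le \mathrm{const}\cdot c_kV_ke^{Jt_k/(J-1)}$. Consequently

$$
C_n(0)\ge \exp\Big[-\frac{2J+o(1)}{J-1}D_n\Big],\qquad R_n\ge\exp\Big[-\frac{J+o(1)}{J-1}D_n\Big].
$$

These are the reverse of Eqs (5) and (4). Together with Theorem 1, they prove Theorem 2. ∎

### 4.3 Spatial Arrangement

Suppose that the sources are distinct points inside one hypercolumn, and that the sites occupy equivalent positions in successive hypercolumns along a lattice axis. The displacements $\mathbf m_n-\mathbf s_j$ are then uniformly separated. Assign the response $h_{nj}$ to a small patch about each displacement, and take $\Delta$ large enough to respect the speed limit throughout every patch. The example is then generated by a single translation-invariant patchy propagator $h(\mathbf m-\mathbf s,t)$.

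The close spacing of the sites cannot be dropped from Theorem 1. If we instead take $t_k=k!$, induction in Eq. (7) places the support of $\mu_{kj}$ in $[t_k,t_k+t_{k-1}]$ for $k\ge2$. Sites with $D_k=k!$ then have $R_k\ge e^{-(1+o(1))D_k}$, even for $J=2$. The factor $1-1/J$ is therefore the cost of maintaining a central peak at all intermediate distances.

## 5. Spatial Limits on the Correlation Function

We now prove Theorem 1. We first bound the cross spectrum from below, then treat one source, and then several.

### 5.1 Cross Spectrum at Complex Frequencies

By (A3), $S_n$ is analytic in $|\operatorname{Im}z|<1$, with

$$
|S_n(\omega+iy)|\le\frac{2K_nA_n}{1-y^2}. \tag{11}
$$

We need the following form of a classical minimum-modulus estimate (cf. Levin, 1996).

**Lemma 1.** *Assume (A3). Let $\Omega>0$ and $0<y'<y''<1$. There is a constant $q$, depending only on $\Omega,y',y'',B$, such that for each $n\ge1$ some $y\in[y',y'']$ satisfies*

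$$
|S_n(\omega+iy)|\ge A_nK_n^{-q}\qquad\text{for all }|\omega|\le\Omega .
$$

*Proof.* Fix $Y\in(y'',1)$ and map the strip $|\operatorname{Im}z|<Y$ conformally onto the disk $|\zeta|<1$. Choose $r_1<r_2<1$ so that the images of $B$ and of the rectangle $[-\Omega,\Omega]+i[y',y'']$ lie in $|\zeta|\le r_1$. Regard $F=S_n/A_n$ as a function of $\zeta$. It is bounded by $K'=2K_n/(1-Y^2)$, and $|F(\zeta_0)|=1$ at some point with $|\zeta_0|\le r_1$.

Write $F=\Pi F_1$, where $\Pi$ is the Blaschke product formed from the $m$ zeros $\zeta_i$ in $|\zeta|\le r_2$. The maximum principle gives $|F_1|\le K'$. At $\zeta_0$, each factor of $\Pi$ has modulus at most $(r_1+r_2)/(1+r_1r_2)<1$. Hence $m=O(\log K_n)$.

The function $\log(K'/|F_1|)$ is nonnegative and harmonic in $|\zeta|<r_2$, and is at most $\log K'$ at $\zeta_0$. By Harnack's inequality, it is $O(\log K_n)$ on $|\zeta|\le r_1$.

Let $z_i$ be the preimage of $\zeta_i$. On the rectangle, the corresponding factor of $\Pi$ has modulus at least $|\zeta-\zeta_i|/2\ge \mathrm{const}\cdot|y-\operatorname{Im}z_i|$. For every real $a$, the mean of $\log|y-a|$ over $[y',y'']$ is at least $\log[(y''-y')/(2e)]$. Some $y$ therefore has $\log|\Pi|\ge-O(m)$ along the whole segment. ∎

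### 5.2 Correlations Due to One Source

Suppose that $J=1$ and (A1)–(A3) hold. Write $h=h_{n1}$ and $b=b_1$. The function $h*b$ is square integrable and vanishes before $D_n$. On the real axis, $|\hat h\hat b|=|S_n|\le2K_nA_n$. The Poisson formula for the Hardy function $e^{-iD_nz}\hat h(z)\hat b(z)$ thus gives

$$
|\hat h(z)\hat b(z)|\le2K_nA_ne^{-D_ny},\qquad y=\operatorname{Im}z>0 .
$$

For $1/4\le y\le1/2$, we have $S_n(z)=\hat h(z)\hat b(-z)$ and $|\hat b(-z)|\le2M$. Therefore

$$
|S_n(z)\hat b(z)|\le4MK_nA_ne^{-D_n/4}.
$$

Since $\hat b$ is analytic and nonzero, $\max_{|\omega|\le1}|\hat b(\omega+iy)|$ has a positive lower bound on this range of $y$. Lemma 1 now gives $K_n^{q+1}\ge\mathrm{const}\cdot e^{D_n/4}$, contradicting (A3). ∎

### 5.3 Test Signal for Several Sources

For $J\ge2$, we construct a test signal of duration about $JT$ whose correlation with every $b_j$ nearly vanishes for a time $T$. The argument is a time–bandwidth dimension count in the manner of Landau and Pollak (1962), carried out with exponentially small errors. We use the norms

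$$
\|f\|_y^2=\int|f(t)|^2e^{-2yt}dt=\frac1{2\pi}\int|\hat f(\omega+iy)|^2d\omega .
$$

**Lemma 2.** *Assume (A1) and (A2), and fix $0<\varepsilon\le1/6$ and $\Lambda>0$. There is an $\Omega$ with the following property. For all large $T$ and every interval $I$ of length $T$, some complex function $\varphi$ supported in $[0,P]$, where $P=J(1+6\varepsilon)T$, satisfies $\|\varphi\|_0=1$ and*

$$
\int_{|\omega|>\Omega}|\hat\varphi(\omega+iy)|^2d\omega\le e^{-2\Lambda T}\qquad(y\ge0), \tag{12}
$$

$$
\int_I|\varphi*\check b_j|^2dt\le e^{-2\Lambda T}\qquad(1\le j\le J). \tag{13}
$$

*Proof.* Set $p=\lceil(\Lambda+1)T\rceil$, $\Gamma=2e(\Lambda+2)/\varepsilon$, $\Omega_0=\Gamma/\varepsilon$, and $\Omega=\Omega_0+\Gamma$. Implied constants below are independent of $T$ and $I$.

Let $\psi$ be the $p$-fold convolution of the uniform probability density on $[0,\varepsilon T/p]$. It is supported in $[0,\varepsilon T]$, and $|\hat\psi(z)|\le[2p/(\varepsilon T|z|)]^p$ for $\operatorname{Im}z\ge0$. For a bounded interval $E$ and $T\ge1$, the window $\chi_E=1_E*\psi$ takes values in $[0,1]$ and satisfies

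$$
|\hat\chi_E(z)|\le2e^{-p}/|z|\qquad(|z|\ge\Gamma). \tag{14}
$$

This holds for real $z$, and also for $\operatorname{Im}z\ge0$ if $E\subset[0,\infty)$.

Put $L=J(1+5\varepsilon)T$ and consider

$$
\varphi=\chi_{[0,L]}\,f,\qquad f(t)=\sum_{\nu\in(2\pi/L)\mathbb Z,\ |\nu|\le\Omega_0}f_\nu e^{-i\nu t}.
$$

Each such $\varphi$ is supported in $[0,P]$. On $[0,L]$ we have $f(t)=\varphi(t)+\varphi(t+L)$, so $L\sum|f_\nu|^2\le2\|\varphi\|_0^2$. These functions thus form a space of dimension at least $L\Omega_0/\pi-1$, and $\sum|f_\nu|=O(1)$ when $\|\varphi\|_0=1$. Equation (14) then gives

$$
|\hat\varphi(\omega+iy)|\le\frac{O(e^{-p})}{|\omega|-\Omega_0}\qquad(|\omega|>\Omega,\ y\ge0), \tag{15}
$$

which implies Eq. (12) for large $T$.

Let $E$ be $I$ extended to the left by $\varepsilon T$, and write $\chi=\chi_E$. Then $\chi=1$ on $I$, and $\chi$ is supported in an interval of length $T'=(1+2\varepsilon)T$. With $u_j=\varphi*\check b_j$, impose

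$$
\widehat{\chi u_j}(\nu)=0\qquad\text{for }\nu\in(2\pi/T')\mathbb Z,\quad|\nu|\le\Omega+\Gamma,\quad1\le j\le J .
$$

There are at most $J[(1+2\varepsilon)^2T\Omega_0/\pi+1]$ linear conditions. Since $(1+2\varepsilon)^2<1+5\varepsilon$, a solution with $\|\varphi\|_0=1$ exists for large $T$.

Split $u_j=u'+u''$ into parts with spectra inside and outside $[-\Omega,\Omega]$. Because $|\hat b_j(\omega)|\le M$, we have $\int|\widehat{u'}|\,d\omega=O(1)$, and Eq. (15) gives $\|u''\|_0=O(e^{-p})$. Equation (14) and the convolution theorem give

$$
|\widehat{\chi u'}(\nu)|\le \frac{O(e^{-p})}{|\nu|-\Omega}\qquad(|\nu|>\Omega+\Gamma).
$$

Parseval's identity on the interval of length $T'$ now yields

$$
\|\chi u_j\|_0^2\le\frac2{T'}\sum_{|\nu|>\Omega+\Gamma}|\widehat{\chi u'}(\nu)|^2+2\|u''\|_0^2=O(e^{-2p}).
$$

This implies Eq. (13) for large $T$. ∎

### 5.4 Correlations Due to Two or More Sources

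Assume (A1)–(A3). Let $0\le\lambda<1$, and suppose that $H_n(\lambda)^2=\sum_j\int h_{nj}^2e^{2\lambda t}dt$ is finite for all $n$. We prove

$$
\limsup_{n\to\infty}\frac1{D_n}\log\frac{H_n(\lambda)}{A_n}\ge(1+\lambda)\frac{J}{J-1}. \tag{16}
$$

Since $\max|C_n|\le K_nA_n$, the case $\lambda=0$ gives Eq. (4). Under (A2′), $H_n(\lambda)$ is bounded in $n$ for each $\lambda<1$, so letting $\lambda\to1$ gives Eq. (5).

Fix $\varepsilon>0$ with $18J\sqrt\varepsilon<1$, and put $\theta=\sqrt\varepsilon$. Apply Lemma 2 with $\Lambda=4J+2$ and $I=[-\theta T,(1-\theta)T]$. Note that $P\le2JT$. All $o(\cdot)$ terms refer to $T\to\infty$ at fixed $\varepsilon$.

**(i) Location of the test signal.** The function $N(y)=\|\varphi\|_y$ is nonincreasing and log-convex, with $N(y)\ge e^{-P}$ on $[0,1]$. Put $Q=\lceil1/\varepsilon\rceil$, $\rho=\varepsilon/(Q+2)$, and $y_k=1-k\rho$. The numbers

$$
\sigma_k=\rho^{-1}\log[N(y_{k+1})/N(y_k)],\qquad1\le k\le Q+1,
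$$

lie in $[0,P]$, because $\varphi$ is supported there. Hence some $k\in\{2,\dots,Q+1\}$ has $\sigma_k-\sigma_{k-1}\le\varepsilon P$. Write $\sigma=\sigma_k$ and $y_*=y_k$, so that $1-\varepsilon\le y_*\pm\rho\le1-\rho$.

If $y=y_*+s$ with $0\le s\le\rho/2$, log-convexity gives $N(y)\ge e^{-s\sigma}N(y_*)$. It follows that

$$
N(y_*-\rho)\le e^{(\rho+s)\sigma}N(y),\qquad N(y_*+\rho)\le e^{-(\rho-s)\sigma+\rho\varepsilon P}N(y). \tag{17}
$$

We will observe in the time window $W=[\sigma-4\varepsilon P,\ \sigma+\varepsilon P]$.

**(ii) Choice of measurement site.** Put $x=\sigma/T+\theta$, so that

$$
\theta\le x\le J(1+6\varepsilon)+\theta . \tag{18}
$$

Let $D_*=(x-1)^+T+\varepsilon P$, where $a^+=\max(a,0)$. Then $D_*\to\infty$ and $D_*=O(T)$. Since the sites are closely spaced, for large $T$ there is an $n$ with

$$
D_*\le D_n\le D_*+\varepsilon T\le[(x-1)^++3J\varepsilon]T . \tag{19}
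$$

For this site, $\log K_n=o(T)$ and

$$
t-D_n\le(1-\theta)T\qquad\text{for all }t\in W. \tag{20}
$$

We now estimate the function

$$
w=\varphi*C_n=\sum_jh_{nj}*u_j
$$

on $W$, from below using the first expression and from above using the second.

**(iii) Lower bound.** Choose $y=y_*+s$ by Lemma 1, applied to $[y_*,y_*+\rho/2]$ and the $\Omega$ of Lemma 2. There are only $Q$ possible values of $y_*$, so $q$ can be taken independent of $T$. By Eq. (12) and $N(y)\ge e^{-2JT}$, frequencies $|\omega|\le\Omega$ carry at least a quarter of $N(y)^2$. Since $\hat w=\hat\varphi S_n$,

$$
\|w\|_y\ge\tfrac12A_nK_n^{-q}N(y).
$$

The parts of $w$ to the right and left of $W$ have $y$-norms at most

$$
e^{-(\rho+s)(\sigma+\varepsilon P)}\|w\|_{y_*-\rho}\qquad\text{and}\qquad e^{(\rho-s)(\sigma-4\varepsilon P)}\|w\|_{y_*+\rho},
$$

respectively. Equation (11) gives $\|w\|_{y_*\pm\rho}\le(2K_nA_n/\rho)N(y_*\pm\rho)$. By Eq. (17), each part therefore has norm at most $(2K_nA_n/\rho)e^{-\rho\varepsilon P}N(y)$. Since $\log K_n=o(T)$, both are negligible, and

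$$
\|w1_W\|_y\ge A_nN(y)\,e^{-o(T)}. \tag{21}
$$

**(iv) Upper bound.** By (A2), every real $r$ satisfies

$$
|u_j(r)|\le Me^r\int|\varphi(t)|e^{-t}dt\le M\sqrt P\,N(y)\,e^r . \tag{22}
$$

For $t\in W$, condition (A1) and Eq. (20) restrict the integral $\int h_{nj}(t-r)u_j(r)\,dr$ to $r\le(1-\theta)T$. Apply the Cauchy–Schwarz inequality, using Eq. (13) for $r\in I$ and Eq. (22) for $r<-\theta T$. This gives

$$
|w(t)|\le JH_n(\lambda)\Big[e^{-\Lambda T}+M\sqrt P\,N(y)\,e^{-\lambda t-(1+\lambda)\theta T}\Big].
$$

After multiplication by $e^{-yt}$, this bound is largest at the left endpoint $t_-=\sigma-4\varepsilon P$ of $W$. There,

$$
N(y)e^{-\lambda t_--(1+\lambda)\theta T}\ge e^{-2P-2T}\ge e^{-\Lambda T},
$$

so the first term can be absorbed into the second. Also, $(y+\lambda)t_-\ge(1+\lambda)\sigma-9\varepsilon P$, because $1-\varepsilon\le y\le1$ and $0\le\sigma\le P$. Integration over $W$ yields

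$$
\|w1_W\|_y\le H_n(\lambda)N(y)\exp[-(1+\lambda)xT+9\varepsilon P+o(T)]. \tag{23}
$$

**(v) Comparison.** Combining Eqs (19), (21), and (23), and using $x\ge\sqrt\varepsilon$, we obtain

$$
\frac1{D_n}\log\frac{H_n(\lambda)}{A_n}
\ \ge\ \frac{(1+\lambda)x-18J\varepsilon-o(1)}{(x-1)^++3J\varepsilon}
\ \ge\ \frac{1+\lambda-18J\sqrt\varepsilon-o(1)}{(1-1/x)^++3J\sqrt\varepsilon}.
$$

Replace $x$ in the last denominator by its upper bound from Eq. (18). As $T\to\infty$, the selected index $n$ tends to infinity. Taking this limit and then letting $\varepsilon\to0$ proves Eq. (16), and hence Theorem 1. ∎

### 5.5 Peaks at Nonzero Lag

The theorems also give the exact trade-off between lag and range. Keep (A1) and (A2), and suppose that the envelope in (A3) is centered at lag $d_n/u$, where the apparent speed $u$ exceeds $v$.

Advancing $h_{nj}$ by $d_n/u$, for $n\ge1$, preserves $A_n$ and $R_n$. It restores (A3), and replaces $1/v$ by $1/v-1/u$ in (A1). Thus $J=1$ is again impossible, while for $J\ge2$,

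$$
\ell_R\Big(\frac1v-\frac1u\Big)\le\Big(1-\frac1J\Big)\tau_c . \tag{24}
$$

Equality is attained by applying Sec. 4 to the reduced travel times, with $\Delta\ge d_0/v$, and restoring the delays $d_n/u$.

## 6. Comparison with the Patchy Field Model and Experiment

The fastest conduction speed in the parameter table of Liu et al. (2018) is $\gamma_{em}r_{em}=1\ \mathrm{m\,s^{-1}}$. Their illustrative correlograms have envelope times of 18–21 ms, and they estimate about 45 ms from one set of recordings by Engel et al. (1990). If these times also bound the decay of the impulse responses, Eqs (4) and (5) give the following limits at that speed.

| Sources $J$ | $\ell_R$ (20 ms) | $\ell_C$ (20 ms) | $\ell_R$ (45 ms) | $\ell_C$ (45 ms) |
|---|---|---|---|---|
| 2 | 10 mm | 5 mm | 22.5 mm | 11.25 mm |
| 4 | 15 mm | 7.5 mm | 33.75 mm | 16.9 mm |
| $J\to\infty$ | 20 mm | 10 mm | 45 mm | 22.5 mm |

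The two-source limits are of the same order as the reported range of 7 mm. This comparison is indicative only. The lengths in Eq. (3) describe asymptotic decay, whereas 7 mm is a distance at which correlations become negligible. In particular, Theorem 1 does not exclude one-source central peaks over a finite distance, and we do not claim that the earlier model satisfies (A3) at all distances.

## 7. Summary and Conclusion

We have determined the asymptotic range of central correlation peaks in a linear cortex with finite conduction speed and $J$ independent localized sources. For closely spaced sites, and under the damping and envelope conditions (A2) and (A3), the results are as follows.

(i) One source cannot maintain a central peak between a fixed site and sites at all distances.

(ii) With $J\ge2$ sources, the correlation coefficient has decay length at most $(1-1/J)v\tau_c$. If all responses are uniformly damped, the unnormalized correlation has decay length at most half this value. Reaching a fraction $1-\varepsilon$ of the elementary bound therefore requires at least $1/\varepsilon$ independent sources.

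(iii) One explicit patchy propagator attains both limits. Its correlograms are exactly even and have nearly the same shape at every distance.

(iv) If the peak instead moves with apparent speed $u>v$, the exact limit on the normalized range is Eq. (24).

The limits hold for any OP map, ocular dominance pattern, or local circuit that meets these conditions. The example that attains them uses finely tuned weights of both signs and unbounded delays, so it is not proposed as a description of V1. It remains to be determined how closely they can be approached with a fixed number of populations and axons of bounded length.
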